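# A TIME-PHASED RESOURCE ALLOCATION MODEL: HOW MANY SYSTEMS MAKE INDIVISIBILITY NEGLIGIBLE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Two opponents take turns, for $T$ phases, investing in $n$ systems that are linked only by budgets. In each phase the mover selects for every system one of at most $m$ options, one of them free, subject to budgets for $d$ resources. Each system finally yields a payoff in $[0,1]$. The value is compared with that of the divisible game, in which systems may be split and prices of admission paid pro rata. The two values differ by at most $\sqrt{dn}\,(C\ln m\,\ln^2 n)^T$. For fixed $T\ge2$ and $0<\varepsilon<1$, the largest $n$ at which they can differ by more than $\varepsilon n$ has exact order $d(\ln m)^{\lfloor T/2\rfloor-1}$, provided $d$ exceeds a constant times $\ln\ln m$. For fixed $m$, $d$ and $\varepsilon$ it is $2^{\Theta(T)}$. With two options, one resource and $O(\log n)$ phases, the true value can be zero while the divisible value is almost $n$.

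## CONTENTS

I. Introduction
II. Mathematical Analysis
III. Observations and Conclusions

## I. INTRODUCTION

The Shapley–Folkman principle says that nonconvexities are negligible in a sum of many independent parts. Here it is carried over to max-min allocation with repeated moves, and the number of parts that it requires is determined.

Shere [1] added prices of admission and committed resources to Danskin's theory [2]. His method enumerates exponentially many concave-convex games. He asked for a more direct method when systems are numerous, for a separate treatment of operating costs, and for the effect of time phasing. The following model accommodates all three.

There are $n$ systems and $T$ phases. The x-player, who maximizes, moves in the odd phases, and the y-player moves in the even phases. All earlier moves are observed. In phase $t$ the mover gives each system an option from a set $A_t$ with $0\in A_t$ and $|A_t|\le m$, where $m\ge2$. A phase with only one option is *idle*.

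A *record* $z=(i,a_1,\dots,a_t)$ lists a system and its options so far. Let $Z_t$ be the set of these records, and let $za$ be $z$ extended by $a$. The last option of $z$ has a cost $c(z)\in\mathbb R^d_+$, with $c(z0)=0$. Phase $t$ has a budget $R_t\in\mathbb R^d$ with positive entries. A complete record has a payoff $f(z)\in[0,1]$. Nothing else is assumed about $c$ or $f$. They may express development costs and prior investments, and different resources may stand for procurement and operation.

A *position* is a nonnegative function $\mu$ on $Z_t$, called its mass distribution. Write $\langle\mu,\phi\rangle=\sum_z\mu(z)\phi(z)$. The moves available in phase $t$ from a position $\mu$ on $Z_{t-1}$ form the set

$$S(\mu)=\Big\{\mu'\ge0:\ \sum_a\mu'(za)=\mu(z)\text{ for all }z,\quad\langle\mu',c\rangle\le R_t\Big\}.\tag{1.1}$$

Define

$$W_T(\mu)=\langle\mu,f\rangle,\qquad W_{t-1}(\mu)=\begin{cases}\sup_{\mu'\in S(\mu)}W_t(\mu')&t\text{ odd},\\ \inf_{\mu'\in S(\mu)}W_t(\mu')&t\text{ even}.\end{cases}\tag{1.2}$$

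Play starts with mass 1 on each system. The *divisible value* $\bar V$ is $W_0$ at that position. The *true value* $V$ is defined by the same recursion with integral positions only. For $0<\varepsilon<1$, the *critical size* $n^*(T,m,d,\varepsilon)$ is the largest $n$ for which some such game has $|V-\bar V|>\varepsilon n$.

One example, which has infinitely many options, is the *monotone model*. It has one resource, and an option is an amount in $[0,R_t]$ whose cost is that amount. The payoff is nondecreasing in the x-player's amounts and nonincreasing in the y-player's, with jumps allowed. Positions are finitely supported. For $T=2$ this is the setting of [1], with payoffs scaled to $[0,1]$ and no concavity assumed.

For finite $m$ we prove three statements. First, for $n\ge2$ and an absolute constant $C$,

$$|V-\bar V|\le\sqrt{dn}\,(C\ln m\,\ln^2n)^T.\tag{1.3}$$

With two phases the difference is at most $d$. With three it can already be of order $\sqrt n/\log n$, using $m=2n$ and $d=\log_2 2n$. Second, for fixed $T\ge2$ and $\varepsilon$,

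$$n^*=\Theta\big(d\,(\ln m)^{\lfloor T/2\rfloor-1}\big)\qquad\text{if }d\ge C_{T,\varepsilon}\ln\ln m.\tag{1.4}$$

The upper bound in (1.4) holds for every $d$. Third, for fixed $m\ge2$, $d\ge1$ and $\varepsilon$,

$$n^*=2^{\Theta(T)}\qquad(T\to\infty).\tag{1.5}$$

For the monotone model the difference is at most $\sqrt n\,(C\ln^3n)^T$.

For one decision maker, the gap is bounded independently of $n$ by the Shapley–Folkman theorem [3, 4, 5]. For opposed teams, Guan, Afshari and Tsiotras [6] obtain an error of order $n^{-1/2}$ per agent, with homogeneous agents on a fixed finite state space. Heterogeneous populations have been treated for a single controller; see [7] and its references. Multilevel knapsack games are complete for the levels of the polynomial hierarchy [8], and two-level knapsack interdiction has an approximation scheme [9]. To my knowledge, no published result gives (1.3) for heterogeneous systems with three or more moves, or either of the laws (1.4) and (1.5). Borrowed techniques are credited where they are used.

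Section II contains the proofs and a sampling method for large $n$. Section III discusses their scope.

## II. MATHEMATICAL ANALYSIS

The analysis has four parts. Lemma 1 through Theorem 8 establish (1.3) and examine its sharpness. Lemma 9 and Theorem 10 give the upper bound in (1.4). A consistency test then supplies the lower bounds in (1.4) and (1.5). The monotone model and computation come last. Throughout, $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

**Notation.** A *kernel* $K$ assigns a probability vector $K(\cdot\,|z)$ on $A_t$ to each $z\in Z_{t-1}$. Put $(\mu K)(za)=\mu(z)K(a|z)$ and $(K\phi)(z)=\sum_aK(a|z)\phi(za)$. Every move has the form $\mu K$. For a price vector $\lambda\ge0$ and $\phi:Z_t\to[0,1]$, put

$$G_\lambda\phi(z)=\begin{cases}\max_a[\phi(za)-\lambda\cdot c(za)]&t\text{ odd},\\ \min_a[\phi(za)+\lambda\cdot c(za)]&t\text{ even}.\end{cases}$$

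Because option 0 is free, $G_\lambda\phi$ takes values in $[0,1]$. For the same reason, it is unchanged when $\lambda\cdot c$ is replaced by $p_\lambda=\min(1,\lambda\cdot c)$. Let $\mathcal P_t$ be the class of the functions $p_\lambda$ on $Z_t$, and define

$$\mathcal F_T=\{f\},\qquad\mathcal F_{t-1}=\operatorname{conv}\{G_\lambda\phi:\phi\in\mathcal F_t,\ \lambda\ge0\}.$$

The first lemma is linear programming duality.

**Lemma 1.** For a position $\mu$ on $Z_{t-1}$,

$$\max_{\mu'\in S(\mu)}\langle\mu',\phi\rangle=\min_{\lambda\ge0}[\langle\mu,G_\lambda\phi\rangle+\lambda\cdot R_t]\quad(t\text{ odd}),$$

$$\min_{\mu'\in S(\mu)}\langle\mu',\phi\rangle=\max_{\lambda\ge0}[\langle\mu,G_\lambda\phi\rangle-\lambda\cdot R_t]\quad(t\text{ even}).$$

**Lemma 2.** For any positions $\mu,\nu$ on $Z_t$,

$$W_t(\mu)-W_t(\nu)\le\Delta_t(\mu,\nu):=\sup_{\phi\in\mathcal F_t}\langle\mu-\nu,\phi\rangle .$$

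*Proof.* This is clear for $t=T$. Assume it for $t$, and let $\mu,\nu$ be positions on $Z_{t-1}$.

Suppose $t$ is odd, and fix $\mu'\in S(\mu)$. The set $S(\nu)$ is compact and convex, and $\mathcal F_t$ is convex. By the minimax theorem, some $\nu'\in S(\nu)$ satisfies

$$\Delta_t(\mu',\nu')=\sup_{\phi\in\mathcal F_t}\Big[\langle\mu',\phi\rangle-\max_{\nu''\in S(\nu)}\langle\nu'',\phi\rangle\Big].$$

Given $\phi$, take the $\lambda$ that is optimal for $\nu$ in Lemma 1. Since $\langle\mu',\phi\rangle\le\langle\mu,G_\lambda\phi\rangle+\lambda\cdot R_t$, the bracket is at most $\langle\mu-\nu,G_\lambda\phi\rangle$. Hence $W_t(\mu')\le W_{t-1}(\nu)+\Delta_{t-1}(\mu,\nu)$. Now take the supremum over $\mu'$.

For even $t$, fix $\nu'\in S(\nu)$, choose $\mu'$ by the minimax theorem, and use the $\lambda$ that is optimal for $\mu$. ∎

Thus $W_t$ is continuous and optimal moves exist. Moreover, transferring a mass $\kappa$ between records changes $W_t$ by at most $\kappa$.

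**Lemma 3.** For a position $\xi$ on $Z_t$, put $X(\xi)=\sup_{\lambda\ge0}[\langle\xi,p_\lambda\rangle-\lambda\cdot R_t]$. The budget of phase $t$ can be met by switching a mass $X(\xi)$ to option 0. If $\xi$ takes only the values 0 and 1, it can be met by switching at most $X(\xi)+d$ whole records. If $\mu'$ is within budget, then $X(\xi)\le\sup_\lambda\langle\xi-\mu',p_\lambda\rangle$.

*Proof.* Maximize the mass of $\theta$ subject to $0\le\theta\le\xi$ and $\langle\theta,c\rangle\le R_t$. By duality the optimum is $\min_\lambda[\lambda\cdot R_t+\langle\xi,1-p_\lambda\rangle]$, which is the mass of $\xi$ less $X(\xi)$. A basic optimal solution has at most $d$ entries strictly between their bounds. Finally, $\langle\mu',p_\lambda\rangle\le\lambda\cdot R_t$. ∎

**Notation.** For a class $\mathcal H$ of functions and independent uniform signs $\sigma_j$, let

$$\rho_N(\mathcal H)=\max_{z_1,\dots,z_N}\mathbb E\sup_{h\in\mathcal H}\frac1N\sum_{j=1}^N\sigma_jh(z_j).$$

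This quantity is subadditive in $\mathcal H$, and it is unchanged by negation and by taking convex hulls. Besides Hoeffding's lemma and the bounded differences inequality, we use three standard facts [10].

- For independent random points $z_j$, $\ \mathbb E\sup_h\pm\sum_j[h(z_j)-\mathbb Eh(z_j)]\le2N\rho_N(\mathcal H)$.
- For $J$ vectors with entries in $[-r,r]$, the average that defines $\rho_N$ is at most $r\sqrt{2\ln J/N}$.
- The indicators of half-spaces in $\mathbb R^d$ have $\rho_N\le C\sqrt{d/N}$.

Since $p_\lambda=\int_0^1\mathbf 1[\lambda\cdot c>s]\,ds$, the last fact gives

$$\rho_N(\mathcal P_t)\le\min(1,C\sqrt{d/N}).\tag{2.1}$$

**Lemma 4.** Fix $T$, $m$ and $n\ge d$. Suppose that every game with these parameters has the following property. Let $t$ be odd, let $\mu$ be an integral position arising in play, and let $\mu K\in S(\mu)$. If $\xi$ is formed by drawing the options of the systems independently from $K$, then $\mathbb E[W_t(\mu K)-W_t(\xi)]\le\tau$, where $\tau\ge0$. Then every such game has

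$$|V-\bar V|\le T(\tau+C\sqrt{dn}).$$

*Proof.* By Lemma 3 and (2.1), $\xi$ can be brought within budget by switching an expected number of at most $C\sqrt{dn}$ systems. So some integral move comes within $\tau+C\sqrt{dn}$ of the best divisible move, as measured by $W_t$. No move of the y-player lowers $W$. This bounds $\bar V-V$.

For the other direction, let the x-player make his optimal integral first move. Exchange the players, replace $f$ by $1-f$, and append an idle phase. The remaining game has the same parameters, and its values $V',\bar V'$ satisfy $V-\bar V\le\bar V'-V'$. ∎

It remains to control the classes $\mathcal F_t$. The next lemma adapts the splitting argument of [11, 12]. The one after it follows the route of [13], localized so that no logarithm of $N$ is lost.

A set of vectors *shatters* a coordinate set $I$ about $\theta$ with margin $r$ if, for each choice of signs $\sigma_j$, some member $u$ has $\sigma_j(u_j-\theta_j)\ge r$ for all $j\in I$.

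**Lemma 5.** Let $\mathcal A\subset\{0,\dots,12\}^M$, and let any two members differ by at least 3 in some coordinate. Let $1\le v\le M$ be an integer. If $\mathcal A$ shatters no set of more than $v$ coordinates with margin 1, then $\ln|\mathcal A|\le Cv\ln^2(e^2M/v)$.

*Proof.* There are at most $\Pi=(13eM/v)^v$ pairs $(I,\theta)$ with $|I|\le v$ and $\theta\in\{0,\dots,12\}^I$. For nonempty $\mathcal B\subset\mathcal A$, let $s(\mathcal B)$ count the pairs that $\mathcal B$ shatters with margin 1, including the empty pair. Put $\eta=v/4M$ and $\gamma=1/\log_2(1/\eta)$. We show by induction on $|\mathcal B|$ that

$$s(\mathcal B)\ge(|\mathcal B|/2\Pi)^\gamma .$$

This is trivial if $|\mathcal B|\le2\Pi$. Otherwise let $w_j$ be an integer median of coordinate $j$ over $\mathcal B$, and call $j$ exceptional for $u$ if $|u_j-w_j|\ge2$. By the separation hypothesis, a member is determined by its exceptional coordinates and their values. So more than half of $\mathcal B$ has more than $v$ exceptional coordinates.

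Consequently, for some $j$ and up to a reflection, both $\mathcal B_+=\{u:u_j\ge w_j+2\}$ and $\mathcal B_-=\{u:u_j\le w_j\}$ have at least $\eta|\mathcal B|$ members. A pair shattered by both does not involve $j$. Adjoining $j$ with level $w_j+1$ gives a pair shattered by $\mathcal B$ but by neither part. Hence $s(\mathcal B)\ge s(\mathcal B_+)+s(\mathcal B_-)$, and the induction closes because $2\eta^\gamma=1$.

Since $s(\mathcal A)\le\Pi$, we obtain $|\mathcal A|\le2\Pi^{1+1/\gamma}$. ∎

**Lemma 6.** Let $0<\delta\le\frac14$, $\alpha=\frac12-\delta$ and $\kappa>0$. Let $\mathcal H$ be a bounded class on $Z_t$ with $\rho_N(\mathcal H)\le\kappa N^{-\alpha}$ for all $N$. Then the class of functions $\hat h(z)=\max_ah(za)$, $h\in\mathcal H$, has $\rho_N\le C\delta^{-2}(\ln m)\,\kappa N^{-\alpha}$ for all $N$.

*Proof.* Fix $z_1,\dots,z_N$. View $\mathcal H$ as a set of vectors indexed by their extensions, padded with repetitions to $M=Nm$ coordinates, and use the maximum norm.

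Shattering $s$ coordinates with margin $r$ implies $r\le\rho_s(\mathcal H)\le\kappa s^{-\alpha}$. For $j\ge0$ put $r_j=2^{j+1}\kappa N^{-\alpha}$ and $v_j=N2^{-j/\alpha}$. Then no set of more than $v_j$ coordinates is shattered with margin $r_j/2$.

Let $\mathcal N_j$ be a maximal subset of $\mathcal H$ with mutual distances at least $3r_j$. It is a single point once $v_j<1$. Otherwise, consider its members within $3r_{j+1}=6r_j$ of a given $h^*\in\mathcal N_{j+1}$. The map $h\mapsto\lfloor(h-h^*)/r_j\rfloor+6$ sends them injectively to a set satisfying Lemma 5 with $v=\lfloor v_j\rfloor$. Indeed, margin 1 for the images gives margin $r_j/2$ for the originals. As $v\ln^2(e^2M/v)$ increases on $(0,M]$,

$$\ln|\mathcal N_j|\le\ln|\mathcal N_{j+1}|+CN2^{-j/\alpha}(j+1)^2\ln^2m .$$

Summing from $j$ upward gives $\ln|\mathcal N_j|\le CN2^{-j/\alpha}(j+1)^2\ln^2m$.

Let $h_j$ be a point of $\mathcal N_j$ nearest to $h$. The map $h\mapsto\hat h$ does not increase distances. So $\hat h-\hat h_0$ is bounded by $3r_0$, while $\hat h_j-\hat h_{j+1}$ is bounded by $9r_j$ and ranges over at most $|\mathcal N_j||\mathcal N_{j+1}|$ vectors. For large $j$, $\hat h_j$ does not depend on $h$. Telescoping bounds the required average by

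$$3r_0+C\kappa N^{-\alpha}\ln m\sum_{j\ge0}(j+1)2^{-j(1/(2\alpha)-1)}.$$

The sum is at most $C\delta^{-2}$, since $1/(2\alpha)-1\ge2\delta$. ∎

**Theorem 7.** Let $0<\delta\le\frac14$, $\alpha=\frac12-\delta$ and $\Lambda=C\delta^{-2}\ln m$, for a suitable absolute constant $C$. Every game with at most $m$ options per phase satisfies

$$\rho_N(\mathcal F_t)\le\Lambda^{T-t}(d/N)^\alpha,\qquad|V-\bar V|\le\Lambda^T\,n\,(d/n)^\alpha .$$

In particular (1.3) holds, and $n^*\le d\,(C\ln m)^{4T}\varepsilon^{-4}$.

*Proof.* We have $\rho_N(\mathcal F_T)=0$, and (2.1) gives $\rho_N(\mathcal P_t)\le C(d/N)^\alpha$. Up to sign, $G_\lambda\phi$ is $\hat h$ with $h=\pm\phi-p_\lambda$. Lemma 6 and backward induction give the first inequality.

The second is trivial for $d>n$. For $d\le n$, Lemma 2 shows that Lemma 4 applies with $\tau=2n\max_t\rho_n(\mathcal F_t)$. The factor $T$ is absorbed by enlarging $C$.

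Take $\delta=1/\ln n$ to get (1.3), which is trivial for $n<e^4$. Take $\delta=\frac14$ to get the bound on $n^*$. ∎

The square root appears with the third phase. Part (a) below is a direct use of the classical argument and is included for contrast.

**Theorem 8.** (a) If $T\le2$, then $|V-\bar V|\le d$.

(b) Let $n\ge2$ be a power of 2, let $d\ge1$, and put $Q=\lceil(2n)^{1/d}\rceil$. Some three-phase game with $m=Q^d$ has $\bar V-V\ge\sqrt n/(4dQ)$.

*Proof.* (a) A basic solution maximizing a linear function over $S(\mu)$, for integral $\mu$, splits at most $d$ systems. Give those systems option 0. This settles $T=1$, and hence $V\le\bar V+d$ for $T=2$ as in Lemma 4. For the other inequality, write $\bar V=\max_\lambda\max_{\mu'}[\langle\mu',G_\lambda f\rangle-\lambda\cdot R_2]$, fix the optimal $\lambda$, and round $\mu'$ in the same way.

(b) Index vectors $h_b\in\{\pm1\}^n$ by $b\in\{0,\dots,Q-1\}^d$, so that every column of a Hadamard matrix and its negative occur. For each system, the x-player picks a sign $\sigma$ and the y-player picks $b$, both free of charge. The x-player then picks $u\in\{0,1\}^d$ at cost $u$, with every budget equal to $n/2$. Let

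$$f=\frac12+\frac1{dQ}\Big[\sum_jb_j\big(u_j-\tfrac12\big)+\tfrac14\sigma h_b(i)\Big].$$

In the true game, orthogonality gives a $b$ with $\sum_i\sigma_ih_b(i)\le-\sqrt n$. The y-player uses it for all systems. The first term in the bracket then totals at most 0, so $V\le n/2-\sqrt n/(4dQ)$.

In the divisible game, the x-player splits every system evenly between the signs. Let $b^*$ be an integer coordinatewise median of the reply, and let $\kappa$ be the mass with $b\ne b^*$. For each $j$, he sets $u_j=1$ on the half of the mass where $b_j$ is largest. The first term then totals half the integral of $\|b-b^*\|_1$, which is at least $\kappa/2$. The second term would total 0 if $b$ were always $b^*$, so it totals at least $-\kappa/2$. Hence $\bar V\ge n/2$. ∎

Theorem 7 charges a factor for every phase. At a fixed accuracy, a player needs to pay only for his opponent's moves, and not for the last of them. The proof uses the multiplicative-weights simulation of [14, 15], with tests that depend on the current approximation.

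**Notation.** Put $\|\mu\|_{\mathcal T}=\max_{\phi\in\mathcal T}|\langle\mu,\phi\rangle|$, and fix $0<\eta<1$. A *grid price* for phase $t$ is a $\lambda\ge0$ such that $\lambda\cdot R_t\le2n$ and each $\lambda_jR_{t,j}$ is a multiple of $\eta n/d$. There are at most $(e+2e/\eta)^d$ of them. Any $\lambda$ with $\lambda\cdot R_t\le n$ can be rounded up to a grid price while raising $\lambda\cdot R_t$ by at most $\eta n$.

Let $\mathcal P'_t$ consist of the $p_\lambda$ for grid prices. If $\xi$ has mass $n$, prices with $\lambda\cdot R_t>n$ are irrelevant to $X(\xi)$. Therefore

$$X(\xi)\le\|\xi-\mu'\|_{\mathcal P'_t}+\eta n\quad\text{whenever }\mu'\text{ is within budget.}\tag{2.2}$$

**Lemma 9.** Let $T$ be odd and $1\le t\le T-2$. Let $j(t)$ be the number of even integers in $(t,T-2]$. Each position $\mu$ of mass $n$ on $Z_t$ has a family $\mathcal T(\mu)$ of functions $Z_t\to[0,1]$ such that

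$$\ln(2|\mathcal T(\mu)|)\le C_{T,\eta}\,d\,(\ln m)^{j(t)}$$

and, for every position $\nu$ of mass $n$,

$$W_t(\nu)\ge W_t(\mu)-4^{T-t}D,\qquad D=\|\mu-\nu\|_{\mathcal T(\mu)}+\eta n .$$

*Proof.* We use backward induction.

*The case $t=T-2$.* In Lemma 1 for phase $T$, the optimal price has $\lambda\cdot R_T\le n$. Restricting to grid prices therefore raises the minimum by at most $\eta n$. For each grid price $\lambda$, let $\lambda^*$ be optimal in phase $T-1$ for $\mu$ and the function $G_\lambda f$. Let $\mathcal T(\mu)$ consist of the functions $\phi_\lambda=G_{\lambda^*}G_\lambda f$.

For every grid price,

$$W_{T-2}(\mu)\le\langle\mu,\phi_\lambda\rangle-\lambda^*\cdot R_{T-1}+\lambda\cdot R_T .$$

For each $\nu'\in S(\nu)$, some grid price gives

$$W_{T-1}(\nu')+\eta n\ge\langle\nu',G_\lambda f\rangle+\lambda\cdot R_T\ge\langle\nu,\phi_\lambda\rangle-\lambda^*\cdot R_{T-1}+\lambda\cdot R_T .$$

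Subtraction proves the claim. Now assume the lemma for $t$, and let $\mu,\nu$ be positions on $Z_{t-1}$.

*Phase $t$ odd.* Let $\mu K$ be an optimal move. Take $\mathcal T(\mu)=\{K\phi:\phi\in\mathcal T(\mu K)\cup\mathcal P'_t\}$. By (2.2), switching a mass at most $D$ makes $\nu K$ a legal move. Thus

$$W_{t-1}(\nu)\ge W_t(\nu K)-D\ge W_{t-1}(\mu)-(4^{T-t}+1)D .$$

*Phase $t$ even.* For each kernel $K$, let $\mu^K\in S(\mu)$ be obtained from $\mu K$ by Lemma 3, and put $\mathcal H(K)=\mathcal T(\mu^K)\cup\mathcal P'_t$. The *successors* of $K$ are the kernels proportional to $K(a|z)e^{\eta\psi(za)}$, where $\psi=\pm\phi$ and $\phi\in\mathcal H(K)$. Let $\mathcal K$ contain the kernels reached from the uniform one in at most $J=\lceil2\eta^{-2}\ln m\rceil$ steps. Take

$$\mathcal T(\mu)=\{K\phi:K\in\mathcal K,\ \phi\in\mathcal H(K)\}.$$

Its logarithmic size is at most $(J+2)\max_K\ln(2|\mathcal H(K)|)$, as required.

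Let $\nu K^*$ be any move from $\nu$. We claim that some $K\in\mathcal K$ has $\|\nu K^*-\nu K\|_{\mathcal H(K)}\le\eta n$. If not, starting from the uniform kernel we can always pass to a successor given by a $\psi$ with $\langle\nu K^*-\nu K,\psi\rangle>\eta n$. By Hoeffding's lemma, each step changes the relative entropy $\sum_z\nu(z)\,\mathrm{KL}(K^*(\cdot|z)\,\|\,K(\cdot|z))$ by at most

$$-\eta\langle\nu K^*-\nu K,\psi\rangle+\eta^2n/8<-\eta^2n/2 .$$

This entropy starts at no more than $n\ln m$ and is never negative, so $J$ steps are impossible. The claim follows.

For this $K$ we have $\|\nu K^*-\mu K\|_{\mathcal H(K)}\le D$. Since $\nu K^*$ is within budget, (2.2) gives $X(\mu K)\le2D$. Hence $\|\nu K^*-\mu^K\|_{\mathcal T(\mu^K)}\le3D$, and

$$W_t(\nu K^*)\ge W_t(\mu^K)-4^{T-t}\cdot4D\ge W_{t-1}(\mu)-4^{T-t+1}D .$$

Take the infimum over $K^*$. ∎

**Theorem 10.** For $T\ge2$, $m\ge2$ and $d\ge1$, we have $n^*\le C_{T,\varepsilon}\,d\,(\ln m)^{\lfloor T/2\rfloor-1}$.

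*Proof.* Put $k=\lfloor T/2\rfloor-1$. After adding an idle phase if necessary, $T=2k+3$, and so $j(t)\le k$. We may assume $n\ge d$. In the setting of Lemma 4, Hoeffding's lemma gives $\mathbb E\|\xi-\mu K\|_{\mathcal T}\le\sqrt{n\ln(2|\mathcal T|)}$ for any fixed family $\mathcal T$ of $[0,1]$-valued functions.

For $t\le T-2$, apply Lemma 9 with the family $\mathcal T(\mu K)$. For $t=T$ the expected loss is zero. So we may take

$$\tau=4^T\Big(\sqrt{C_{T,\eta}\,nd(\ln m)^k}+\eta n\Big).$$

Choose $\eta=\varepsilon/(2T4^T)$. Lemma 4 gives $|V-\bar V|\le\varepsilon n$ once $n\ge C_{T,\varepsilon}\,d(\ln m)^k$. ∎

The lower bounds rest on one distinction. An indivisible system carries a single label, whereas a divisible one can carry many. We construct a test that detects the difference with few phases. Its rounds borrow the digit-by-digit hashing of the sum-check protocol [16] and its communication version [17]. The provision for skipping rounds keeps errors from accumulating over a fixed alphabet.

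**Notation.** Fix $0<\varepsilon<1$ and an integer $\omega\ge20$. Put $\beta=\varepsilon/4$ and $L=\lceil4/\beta\rceil$. Let $q$ be any integer so large that $q\ge8/\beta$ and, with $\gamma=L^2/q$,

$$\sum_{h\ge1}(2\gamma^{1/\omega})^h\le\varepsilon/2.\tag{2.3}$$

Write $[q]=\{1,\dots,q\}$. Any finite set $U$ with $|U|\ge2$ has a *code* $U\to[q]^\ell$, with $\ell=\lceil q^2\ln|U|\rceil$, in which distinct words agree in at most $2\ell/q$ places. Indeed, a random pair of words fails with probability at most $e^{-2\ell/q^2}\le|U|^{-2}$.

Let $B\ge2$ and $k\ge1$. The systems are divided into $g$ groups of equal size. When the test begins, each record specifies an *address* in $[B]^k$ and a *label* in $[q]$. Fix a code $E:[q]^B\to[q]^\ell$.

A *pass* on addresses $w$ of length $h$ has $h$ rounds. Round $j$ consists of two free choices for each system.

1. The y-player picks a row $u\in[q]^B$. Its entry in place $w_j$ is overwritten by the current label.
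2. The x-player picks a *seed* $r\in[\ell]$ and either *accepts* or *skips*. On acceptance, the label becomes $E(u)_r$ and the digit $w_j$ becomes a star. On a skip, neither changes.

A system with more than $h/\omega$ skips in the pass is *spoiled* for good. If $h<\omega$, every unspoiled address now consists of stars, and the passes end. Otherwise the number of possible unspoiled addresses is at most

$$\sum_{j\le h/20}\binom hjB^j\le2^{0.29h}B^{h/20}\le B^{\lfloor h/2\rfloor}.$$

They are renamed by a fixed injection into $[B]^{\lfloor h/2\rfloor}$, spoiled systems receive a fixed address, and a new pass starts. There are at most $2k$ rounds in all, and exactly $k$ if $k<\omega$.

Let $E'$ be a code of length $\ell'$ for the complete seed sequences $\mathbf r$. Two costly choices finish the test.

3. The x-player may *certify* a system, using one unit of a resource indexed by its group and final label. Each of these $gq$ resources has budget $n/(gL)$.
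4. The y-player may *hit* a system at any set of indices $j\in[\ell']$. Index $j$ uses one unit of the resource $(j,E'(\mathbf r)_j)$. Each of these $q\ell'$ resources has budget $\beta n$.

The payoff is 1 if the system is unspoiled, certified, and hit at fewer than $\ell'/2$ indices. Otherwise it is 0.

In the starting position, a *class* is the mass with a given group and address. A class is *spread* if no label carries more than the fraction $1/L$ of it.

**Lemma 11.** (a) If the starting position is integral and the label is a function of group and address, the true value of the test is 0.

(b) From any starting position, the divisible value of the test is at least the mass of the spread classes less $\varepsilon n$.

*Proof.* (a) The y-player maintains an invariant: among unspoiled systems, the label is a function $\Psi$ of the group, the seeds so far and the current address. Extend $\Psi$ arbitrarily to all arguments.

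In round $j$ he plays the row obtained from $\Psi$ by letting the $j$-th digit range over $[B]$. This row does not depend on $w_j$, and overwriting leaves it unchanged. After an acceptance, the new label is therefore determined by the group, the seeds and the starred address. After a skip, it is determined as before. The address shows which case occurred, and renaming is injective. So the invariant persists, and the final label is a function of the group and $\mathbf r$.

Call a system *live* if it is unspoiled and certified. Within a group, live systems with the same $\mathbf r$ use the same certification resource. Hence at most $n/L$ live systems share any $\mathbf r$.

The y-player hits a live system at $j$ whenever at most $\beta n$ live systems share its symbol $E'(\mathbf r)_j$. This is within budget. For a given live system, the number of live systems sharing its $j$-th symbol, summed over $j$, is at most $\ell'n/L+2\ell'n/q$. So it escapes being hit at no more than $\ell'(1/L+2/q)/\beta\le\ell'/2$ indices. Every payoff is 0.

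(b) Lay out each spread class around a circle, with one half-open arc for each label. Any $L$ equally spaced points have distinct labels. This represents the class as a weighted family of *bundles*. A bundle is an $L$-tuple of records with a common group and address and with distinct labels. The sum of the $L$ marginals is the class.

Fix an optimal pure strategy of the y-player. Whenever he moves, extend the members of each bundle independently by the kernel of his move. The rows in a bundle are then distinct, because they differ in place $w_j$.

In each round the x-player draws one fresh uniform seed and gives it to all the mass. He accepts on a bundle if its $L$ values $E(u)_r$ are distinct, and skips otherwise. These decisions define a move by summing over bundles; unbundled mass always accepts. Each bundle retains a common address and distinct labels.

Follow a random bundle. Conditionally on its past and the earlier seeds, it skips with probability at most $\binom L2\cdot2/q\le\gamma$. A union bound over sets of rounds shows that a pass of length $h$ spoils it with probability at most $2^h\gamma^{h/\omega}$. The passes have distinct lengths. By (2.3), some seed sequence therefore spoils a bundled mass of at most $\varepsilon n/2$. Let the x-player use that sequence.

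The bundles of one group have total weight at most $n/(gL)$, and each contains a given label at most once. So all unspoiled bundled mass can be certified. Since all mass has the same $\mathbf r$, only $\ell'$ of the y-player's resources are of any use. He can hit a mass of at most $2\beta n=\varepsilon n/2$ at $\ell'/2$ or more indices. ∎

**Theorem 12.** Let $T\ge2$ and $0<\varepsilon<1$. There is a constant $C_{T,\varepsilon}$ such that, whenever $d\ge C_{T,\varepsilon}\ln\ln m$, some game with at most $m$ options and $d$ resources has

$$n\ge d(\ln m)^{\lfloor T/2\rfloor-1}/C_{T,\varepsilon},\qquad V=0,\qquad\bar V\ge(1-\varepsilon)n .$$

Consequently (1.4) holds.

*Proof.* Put $k=\lfloor T/2\rfloor-1$. Suppose first that $k=0$ or that $m$ is bounded in terms of $T$ and $\varepsilon$. Take $n=d$. System $i$ pays 1 if it is bought in phase 1 with one unit of resource $i$, and every budget is $1-\varepsilon$.

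Otherwise, use the test with $\omega=\max(20,k+1)$, $B=\lfloor\log_qm\rfloor$ and $g=\lfloor d/q\rfloor$. There is one system for each group and address, so $n=gB^k$. In phase 1 the x-player assigns the labels. The $k$ rounds occupy phases 2 through $2k+1$, with certification joined to the last of these. The hits are made in phase $2k+2$. If $T$ is odd, the last phase is idle.

Here $\ell=O(B)$ and $\ell'=O(\ln B)$, with constants depending on $T$ and $\varepsilon$. For large $m$, the option counts $q$, $q^B$, $4\ell$ and $2^{\ell'}$ are all at most $m$. By the hypothesis on $d$, the resource counts $gq$ and $q\ell'$ are at most $d$.

In the true game each class is one system, so Lemma 11(a) gives $V=0$. In the divisible game the x-player splits each system evenly among the labels, and Lemma 11(b) applies.

To obtain the lower bound in (1.4), use this result with $(1-\varepsilon)/2$ in place of $\varepsilon$. The upper bound is Theorem 10. ∎

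**Theorem 13.** Let $0<\varepsilon<1$, $k\ge1$ and $n\le2^k$. There is a game with $n$ identical systems, $m=2$, $d=1$ and at most $C_\varepsilon k$ phases in which $V=0$ and $\bar V\ge(1-\varepsilon)n$. Consequently (1.5) holds.

*Proof.* Use the test with $\omega=20$, $B=2$ and $g=1$. Then $q$ and $\ell$ depend only on $\varepsilon$, and $\ell'\le C_\varepsilon k$. Before the test, the y-player assigns addresses and then the x-player assigns labels.

In the true game the y-player gives the systems distinct addresses, so $V=0$. In the divisible game the x-player splits every record evenly among the labels, so every class is spread.

It remains to reduce to two options and one resource. Spell each free choice in binary over successive phases, with the opponent idle in between. Give each of the $q+q\ell'$ resources a phase of its own, in which the mover may pay 1 for any system. A payment counts only when it is in a resource that the record calls for. Consecutive moves of one player amount to a single move, so neither value changes. There are at most $C_\varepsilon k$ phases.

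The upper bound in (1.5) comes from Theorem 7. ∎

We now return to continuous investments.

**Corollary 14.** In the monotone model with $n\ge2$,

$$|V-\bar V|\le\sqrt n\,(C\ln^3n)^T .$$

For infinitely many $n$, there are instances of this model with $T\le C\ln n$ and $\bar V-V\ge n/(C\ln n)$.

*Proof.* Let $U_t$ be the continuation value in either the true or the divisible game. Suppose $\nu$ arises from $\mu$ by raising amounts of the x-player and arbitrarily altering the records of a mass $\kappa$. Then $U_t(\nu)\ge U_t(\mu)-\kappa$. To see this, couple the remaining masses. Any later move from one position can be answered from the other by copying amounts along the coupling and spending nothing elsewhere. The answer is within budget, and the final payoffs compare as stated. The symmetric statement holds for the y-player.

Round the amounts of a move up to multiples of $R_t/n^2$. This adds at most $R_t/n$ to the cost. If the budget is now exceeded, cancel the spending on the costliest unit of mass, which saves more than $R_t/n$. The mover loses at most 1. By backward induction, restricting to this grid changes each of $V$ and $\bar V$ by at most $T$. Apply (1.3) with $m=n^2+1$ and $d=1$.

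For the second statement, start from Theorem 13 with $\varepsilon=\frac12$ and $n_0=2^k$ systems, for large $k$. Read an amount of at least 1 as option 1, and a smaller amount as option 0. The payoff is already monotone in the costly phases, and it ignores the idle ones.

Give each free, non-idle phase the budget $n_0$. In such a phase, award the mover a bonus of 1 for each system that receives option 1. Add $n_0$ dummy systems that earn only these bonuses. The payoffs are now monotone and lie in an interval of length $T+1$.

A player can collect at most $n_0$ in bonuses in each such phase. He can collect exactly $n_0$ while following his old strategy, by spending the remainder on the dummies. So both values shift by the same constant. After rescaling to $[0,1]$, the gap is at least $n_0/(2T+2)$ with $2n_0$ systems. ∎

Theorem 7 also provides a method whose work does not grow with $n$, apart from drawing and reading the sample.

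**Algorithm 15.** Let $\Lambda$ be as in Theorem 7 with $\delta=\frac14$, and put $s=\lceil d(8\Lambda^T/\varepsilon)^4\rceil$.

(i) If $n\le s$, solve the game by enumeration and stop.

(ii) Draw $s$ systems uniformly with replacement, and multiply all budgets by $s/n$.

(iii) Find the true value $V_s$ of this game by enumerating its at most $m^{sT}$ plays.

(iv) Report $(n/s)V_s$.

**Theorem 16.** (a) With probability at least $0.99$, Algorithm 15 errs by at most $\varepsilon n$. For fixed $m,d,\varepsilon$, it examines $2^{2^{O(T)}}$ plays.

(b) For fixed $0<\varepsilon<\frac13$, it is NP-hard to distinguish $V=0$ from $V\ge(1-3\varepsilon)n$. This holds with $m=2$, $d=1$, $T=O(\log n)$, and costs and payoffs listed in full.

*Proof.* (a) Theorem 7 bounds both $|V-\bar V|$ and $(n/s)|V_s-\bar V_s|$ by $\varepsilon n/8$. Regard the sampled copies $i_1,\dots,i_s$ as further systems, each of mass $n/s$. Functions in $\mathcal F_0$ agree on a system and its copies. By Lemma 2,

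$$\Big|\bar V-\frac ns\bar V_s\Big|\le\max_\pm\sup_{\phi\in\mathcal F_0}\pm\Big[\sum_i\phi(i)-\frac ns\sum_j\phi(i_j)\Big].$$

Each of the two suprema has expectation at most $2n\rho_s(\mathcal F_0)\le\varepsilon n/4$. By the bounded differences inequality, each exceeds $\varepsilon n/2$ with probability at most $e^{-s\varepsilon^2/8}<0.005$.

(b) We use the following theorem [18, 19]. For each $\eta>0$ there is a $q_0$ for which this problem is NP-hard. A bipartite graph is given, with a map $\pi_e:[q_0]\to[q_0]$ on each edge. A coloring satisfies an edge if $\pi_e$ sends its left color to its right color. One must distinguish instances in which some coloring satisfies all edges from those in which none satisfies more than a fraction $\eta$.

Take $\eta=\varepsilon/L$ and $q\ge q_0$. For each left vertex $u$, create $J\deg u$ systems. The y-player picks a color $a$ for each system, and the x-player then picks an edge $e$ at $u$. The address is the binary name of the right end of $e$, and the label is $\pi_e(a)$. Run the test with $\omega=20$, $B=2$ and $g=1$, converted to binary form as in Theorem 13. The number of phases is logarithmic in the size of the graph and does not depend on $J$.

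If some coloring satisfies all edges, the y-player uses it, and $V=0$ by Lemma 11(a).

In the other case, let the x-player split evenly among the edges in the divisible game. Color each right vertex with its heaviest label. Color each left vertex at random according to the y-player's choices. The expected fraction of satisfied edges is the fraction of the mass that carries the heaviest label of its class, so this is at most $\eta$. Classes that are not spread thus have total mass at most $L\eta n=\varepsilon n$, and $\bar V\ge(1-2\varepsilon)n$. By Theorem 7, a polynomially large $J$ gives $V\ge(1-3\varepsilon)n$. The tables have polynomial size. ∎

## III. OBSERVATIONS AND CONCLUSIONS

The effect of time phasing can now be stated quantitatively. With one move each, treating the systems as divisible costs at most the worth of $d$ systems. With any fixed number of moves and finitely many options, it costs about $\sqrt n$ systems at worst. When $d$ is at least of order $\ln\ln m$, each further exchange of moves multiplies by $\ln m$ the number of systems needed for a given accuracy. Once the number of phases is a suitable multiple of $\log n$, the divisible value may carry no information about the true one.

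This failure does not come from sensitivity to individual systems. Lemma 2 shows that changing one system's record changes the divisible value by at most 1, whatever the horizon. The failure arises because the opponent can use the later phases to check whether earlier decisions were split.

The double exponential in Algorithm 15 is also of the right form. Consider approximating $V/n$ to a fixed accuracy smaller than $\frac12$, with $m=2$ and $d=1$. By Theorem 16(b), doing so in time $2^{2^{o(T)}}$ times a polynomial in the input length would solve satisfiability in subexponential time. The resulting algorithm would be randomized if the approximation were.

The results have limits. Errors are measured in units of the largest payoff of one system, so the bounds are informative only when the total worth is shared among many systems. They say nothing useful about the nine-system illustration in [1], or about its example with linear returns unless those returns saturate. Unspent budget does not carry over between phases. The lower bounds are worst-case constructions, and they do not show that ordinary procurement data behave badly.

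Three questions remain. Does $T^{-1}\ln n^*$ converge for two options and one resource, and to what limit? Can the powers of $\ln n$ be removed from (1.3)? Can the monotone model have a gap proportional to $n$ with only $O(\log n)$ phases?
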